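# Symmetric Orthogonality Characterizes Strong Convergence of a Halpern Scheme for Equilibrium Problems and Strict Pseudocontractions in Uniformly Convex Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

We study an anchored parallel iteration for a monotone equilibrium problem and countably many $k$-strictly pseudocontractive nonself-mappings, assuming that a common solution exists and that the effective weights dominate the anchoring coefficients. Among complete uniformly convex geodesic spaces, the iteration converges strongly for all such problems exactly when orthogonality is symmetric. Convergence extends to bifunctions satisfying a sequential form of pseudomonotonicity. For solvable pseudomonotone problems that are convex and lower semicontinuous in the second variable, we show that metric upper semicontinuity in the first variable makes the regularized subproblems solvable. Finally, for $1<p<\infty$, $p\ne2$, we show that in a suitable nonseparable $L_p$ space no deterministic method based on evaluating the mappings converges for all such problems.

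## 1. Introduction

Let $(X,d)$ be a complete metric space in which any two points $x,y$ are joined by a unique geodesic segment $[x,y]$. We write $(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. Convexity of sets and functions refers to these segments. Throughout, $K\subset X$ is nonempty, closed and convex. The equilibrium problem for $F:K\times K\to\mathbb R$ asks for a point $x\in K$ with

$$F(x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$

Its solution set is denoted by $\mathrm{EP}(F)$.

For $k\in[0,1)$, we call $T:K\to X$ a *$k$-strict pseudocontraction* if $x\mapsto k'x\oplus(1-k')Tx$ is nonexpansive for some $k'\in[0,k]$. In a Hilbert space, expanding the square shows that this is the condition of Browder and Petryshyn [1]:

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in K.\tag{1.2}$$

The fixed point set of $T$ is denoted by $\mathrm{Fix}(T)$.

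In 2011, Wen [2] studied the following variant of Halpern's iteration [3] in a Hilbert space:

$$\begin{gathered}
F(u_n,y)+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K,\\
y_n=\alpha_nu_n+(1-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
x_{n+1}=\beta_nu+\gamma_nx_n+(1-\beta_n-\gamma_n)y_n.
\end{gathered}\tag{1.3}$$

Theorem 3.1 of [2] asserts strong convergence to the common solution nearest to $u$, for monotone $F$ and slowly varying weights. That statement also needs a lower bound on the weights; see Remark 3.6.

In Hilbert spaces, countable families and weak control conditions have since been treated extensively; see, for example, [4–6]. In Banach spaces, equilibrium problems are usually paired with mappings that are nonexpansive relative to a Lyapunov functional rather than the norm [7, 8].

Halpern's iteration has also been studied in CAT(0) spaces [9], in uniformly smooth and uniformly convex hyperbolic spaces [10], and in CAT(1) spaces under restrictions on the diameter, the anchor or the coefficients [11, 12]. Equilibrium resolvents in CAT(0) and CAT(1) spaces were constructed in [13, 14] under the convex hull finite property. Khatibzadeh and Mohebbi [15] obtained a Halpern theorem for pseudomonotone bifunctions in Hadamard spaces, with solvability of the subproblems in several cases; see also [16].

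In this paper we determine the uniformly convex spaces in which Wen's theorem is true. Let $I$ be a nonempty finite or countable set, and let $\eta_i^{(n)}\ge0$ with $\sum_{i\in I}\eta_i^{(n)}=1$. We consider

$$\begin{gathered}
u_n\in K,\quad F(u_n,y)+\frac{\varphi(d(x_n,y))-\varphi(d(x_n,u_n))}{r_n}\ge0,\quad\forall y\in K,\\
y_{n,i}=\alpha_nu_n\oplus(1-\alpha_n)T_iu_n,\qquad w_{n,i}=(1-\lambda_n)x_n\oplus\lambda_ny_{n,i},\\
w_n=\bigoplus_{i\in I}\eta_i^{(n)}w_{n,i},\qquad x_{n+1}=\beta_nu\oplus(1-\beta_n)w_n.
\end{gathered}\tag{1.4}$$

The gauge $\varphi$ and the mean $\bigoplus$ are defined in Section 2. In a Hilbert space, (1.3) is the case $\varphi(t)=t^2/2$, $r_n=r$, $\lambda_n=1-\gamma_n/(1-\beta_n)$.

Our main purpose is to prove that, under the control conditions of Theorem 3.1, scheme (1.4) converges for all solvable problems if and only if orthogonality in $X$ is symmetric (Theorems 3.1 and 3.3). This property was studied by Kuwae [17] and Kell [18], and was applied to projection methods in [19]. Earlier proofs of Halpern-type theorems estimate the anchoring step by a comparison inequality or a duality mapping. We replace these tools by Proposition 2.6, so no curvature bound, smoothness or convex hull finite property is needed.

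Two further results complete the picture. Theorem 3.2 solves the first line of (1.4) for solvable pseudomonotone problems under metric upper semicontinuity. To our knowledge this is new even in Hilbert spaces, where weak upper semicontinuity [20] or undermonotonicity [21] has been assumed. Theorem 3.5 shows that the obstruction in $L_p$, $p\ne2$, affects every deterministic method, and it identifies the contraction constant at which the obstruction begins.

## 2. Preliminaries

Fix $D\in(0,\infty]$ such that all distances in $X$ are less than $D$. We call a set *bounded* if it lies in a closed ball $B(p,R)$ with $R<D$. Finite values of $D$ serve only to include positive curvature. We say that $X$ is *uniformly convex* if the following conditions hold.

(U1) Each function $d(\cdot,p)$ is convex.

(U2) For every bounded set $B$, every $R<D$ and every $\varepsilon>0$, there is $\delta>0$ such that $d(\frac12a\oplus\frac12b,p)\le\rho-\delta$ whenever $p\in B$, $\max\{d(a,p),d(b,p)\}\le\rho\le R$ and $d(a,b)\ge\varepsilon$.

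From now on $X$ is complete and uniformly convex. In the situation of (U2), condition (U1) gives

$$d((1-t)a\oplus tb,p)\le\rho-2\min\{t,1-t\}\,\delta,\quad t\in[0,1].\tag{2.1}$$

The space has *symmetric orthogonality* if it satisfies the following condition.

(SO) If $z$ is a point of $[z,y]$ nearest to $x$, then $z$ is a point of $[z,x]$ nearest to $y$.

Uniformly convex Banach spaces satisfy (U1) and (U2). All three conditions hold in Hadamard spaces, and in complete CAT($\kappa$) spaces, $\kappa>0$, whose distances are less than $D=\pi/(2\sqrt\kappa)$; see [22, Chapter II.2]. They also hold in complete simply connected Riemannian manifolds without focal points, which may have curvature of both signs [23]. There $d(\cdot,p)$ is convex, its square is strictly convex, and (U2) follows by compactness. In these three classes, each half of (SO) says that the angle at $z$ is at least $\pi/2$.

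A *gauge* is a convex, strictly increasing function $\varphi:[0,D)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)/t\to0$ as $t\downarrow0$.

The first four lemmas use standard arguments. We prove them because our setting is more general than usual.

**Lemma 2.1.** *Let $\{z_n\}$ be bounded and put $h(x)=\limsup_n d(x,z_n)$. Let $\mathcal C$ be a nonempty family of nonempty closed convex sets, closed under finite intersections, with $\rho=\sup_{C\in\mathcal C}\inf_Ch<D$. Then exactly one point $z\in\bigcap\mathcal C$ satisfies $h(z)\le\rho$.*

*Proof.* The sets $C_t=\{x\in C:h(x)\le\rho+t\}$, for $C\in\mathcal C$ and $t>0$, form a filter base of closed sets. Fix $R\in(\rho,D)$ and $\varepsilon>0$, and take $\delta$ from (U2) with $B=\{z_n:n\ge0\}$. Choose $t$ and $C$ such that $\rho+2t\le R$, $3t\le\delta$ and $\inf_Ch>\rho-t$.

Two points of $C_t$ at distance at least $\varepsilon$ would have a midpoint $m\in C$ with $h(m)\le\rho+2t-\delta\le\rho-t$, which is impossible. So the filter base is Cauchy, and completeness finishes the proof. □

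Taking a constant sequence, we see that every nonempty closed convex set $C$ has a single-valued nearest point projection $P_C$. We also see that closed convex subsets of a bounded set have a common point if they have the finite intersection property.

Taking $\mathcal C=\{X\}$, we see that $h$ has a unique minimizer, the *asymptotic center* of $\{z_n\}$. Following Lim [24], a bounded sequence *$\Delta$-converges* to $z$ if $z$ is the asymptotic center of each of its subsequences. In a Hilbert space this is weak convergence.

Every bounded sequence $s_1$ has a $\Delta$-convergent subsequence. Indeed, write $\operatorname{rad}(s)$ for the minimum of the function $h$ associated with $s$. Choose a subsequence $s_{j+1}$ of $s_j$ that minimizes $\operatorname{rad}$ up to $1/j$. All subsequences of the diagonal sequence then have the same radius, and hence the same center.

**Lemma 2.2.** *Let $v_1,\dots,v_m$ belong to a convex set $C$. There is a continuous map $b$ from the simplex of probability vectors in $\mathbb R^m$ into $C$ such that $f(b(\eta))\le\sum_j\eta_jf(v_j)$ for every convex $f:C\to\mathbb R$.*

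*Moreover, for every bounded family $\{v_i\}_{i\in I}$ and every probability vector $\eta$ on $I$, there is $w\in X$ with*

$$d(w,p)\le\sum_{i\in I}\eta_id(v_i,p),\quad\forall p\in X.\tag{2.2}$$

*Proof.* We first show that $c=(1-t)x\oplus ty$ depends continuously on $(x,y,t)$. Let $(x_n,y_n,t_n)\to(x,y,t)$, and suppose that the corresponding points satisfy $d(c_n,c)\ge\varepsilon$. By (U2) and (U1), the midpoints $m_n$ of $[c_n,c]$ satisfy

$$\limsup d(x,m_n)\le t\,d(x,y)-\delta,\qquad\limsup d(y,m_n)\le(1-t)d(x,y).$$

This contradicts the triangle inequality.

Define $b$ recursively. Put $b(\eta)=v_m$ if $\eta_m=1$, and otherwise put

$$b(\eta)=(1-\eta_m)\,b\Big(\frac{\eta_1}{1-\eta_m},\dots,\frac{\eta_{m-1}}{1-\eta_m}\Big)\oplus\eta_mv_m.$$

The inequality and continuity follow by induction. At the last vertex, continuity holds because $d(b(\eta),v_m)=O(1-\eta_m)$.

For infinite $I$, let $b_m$ be the combination of $v_1,\dots,v_m$ with normalized weights, which is defined for large $m$. Then $d(b_m,b_{m-1})=O(\eta_m)$. Hence $b_m$ converges, and its limit satisfies (2.2). □

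In (1.4), $\bigoplus_i\eta_iv_i$ denotes any point satisfying (2.2). In a normed space one may take $\sum_i\eta_iv_i$.

We use the following conditions on $F$. The first four are those of [2].

(A1) $F(x,x)=0$ for all $x\in K$.

(A2) $F$ is monotone: $F(x,y)+F(y,x)\le0$ for all $x,y\in K$.

(A3) $\limsup_{t\downarrow0}F((1-t)x\oplus tz,y)\le F(x,y)$ for all $x,y,z\in K$.

(A4) Each $F(x,\cdot)$ is convex and lower semicontinuous.

(B1) $F$ is pseudomonotone: $F(x,y)\ge0$ implies $F(y,x)\le0$.

(B2) If $\{z_n\}\subset K$ $\Delta$-converges to $z\in K$, $y\in K$, and $\liminf_nF(z_n,y)\ge0$, then $F(y,z)\le0$.

Both (A2) and (B2) imply (B1). Conversely, (B1) implies (B2) if each $F(\cdot,y)$ is upper semicontinuous along $\Delta$-convergent sequences.

The next proof applies the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to geodesic simplices, as in [15, 25]. That lemma states that closed subsets $M_1,\dots,M_m$ of the simplex have a common point if every $\eta$ lies in some $M_j$ with $\eta_j>0$.

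**Lemma 2.3.** *Let $F$ satisfy (A1), (A3), (A4) and (B1). Then*

$$\mathrm{EP}(F)=\{z\in K:F(y,z)\le0\text{ for all }y\in K\}.\tag{2.3}$$

*This set is closed and convex, and it is nonempty if $K$ is bounded.*

*Proof.* One inclusion is (B1). Let $z$ belong to the right side and put $y_t=(1-t)z\oplus ty$. Then $0=F(y_t,y_t)\le tF(y_t,y)$, so (A3) gives $F(z,y)\ge0$. Closedness and convexity follow from (A4).

Given $y_1,\dots,y_m\in K$, take $b$ from Lemma 2.2 and put $M_j=\{\eta:F(y_j,b(\eta))\le0\}$. These sets are closed. Since

$$0=F(b(\eta),b(\eta))\le\sum_j\eta_jF(b(\eta),y_j),$$

some $j$ with $\eta_j>0$ has $F(b(\eta),y_j)\ge0$, and then $\eta\in M_j$ by (B1). By the KKM lemma, the closed convex sets $\{F(y,\cdot)\le0\}$ have the finite intersection property. For bounded $K$, Lemma 2.1 gives a common point. □

**Lemma 2.4** (compare [17–19]). *Assume (SO).*

(1) *If $z$ is a point of a convex set $C$ nearest to $x$, then $d(z,q)\le d(v,q)$ for all $q\in C$ and $v\in[z,x]$.*

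(2) *A closed convex set containing a tail of a bounded sequence contains its asymptotic center.*

(3) *Conditions (A2) and (A4) imply (B2).*

*Proof.* For (1), apply (SO) to the segment $[z,q]\subset C$.

For (2), let $C$ be the set and $z$ the center of $\{z_n\}$. By (1), $d(P_Cz,z_n)\le d(z,z_n)$ for large $n$. Uniqueness of the center gives $P_Cz=z$.

For (3), the hypothesis of (B2) and monotonicity give $\limsup_nF(y,z_n)\le0$. Apply (2) to $\{F(y,\cdot)\le\varepsilon\}$ for each $\varepsilon>0$. □

**Proposition 2.5.** *Assume (SO). Let $T:K\to X$ be a $k$-strict pseudocontraction and put $Sx=kx\oplus(1-k)Tx$.*

(1) *We have $d(Sx,p)\le d(x,p)$ for $x\in K$ and $p\in\mathrm{Fix}(T)$. The set $\mathrm{Fix}(T)$ is closed and convex.*

(2) *If $\{z_n\}\subset K$ $\Delta$-converges to $z$ and $d(z_n,Tz_n)\to0$, then $z\in\mathrm{Fix}(T)$.*

*Proof.* Let $S'x=k'x\oplus(1-k')Tx$ be nonexpansive, with $k'\le k$. The mappings $S$, $S'$ and $T$ have the same fixed points, and this set is closed. Since $Sx\in[x,S'x]$, the inequality in (1) follows from (U1). If $x$ lies between two fixed points, this inequality and uniqueness of geodesics give $Sx=x$.

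In (2), we have $z\in K$ by Lemma 2.4(2), and $\limsup d(S'z,z_n)\le\limsup d(z,z_n)$. Hence $S'z=z$. □

The next proposition is the key estimate. It says that a short step towards $u$ brings $w$ closer to $q$ at a linear rate, unless $w$ is near $q$ or is appreciably closer to $u$ than $q$ is.

**Proposition 2.6.** *Assume (SO). Let $0<R<D$, $d(u,q)\le R$ and $\varepsilon>0$. There are $\sigma,c>0$ such that*

$$d(\beta u\oplus(1-\beta)w,q)\le d(w,q)-c\beta\tag{2.4}$$

*whenever $\varepsilon\le d(w,q)\le R$, $d(u,w)\ge d(u,q)-\sigma$ and $0\le\beta\le\sigma/(4R)$.*

*Proof.* Fix $R'\in(R,D)$. Take $\delta$ from (U2) for $(\{u\},R',\varepsilon)$, and put $\sigma=\min\{\delta/2,R'-R\}$. Write $\ell=d(u,w)\le2R$.

We first find $m\in[w,q]$ with $d(u,m)\le\ell-\sigma$. If $\ell\ge d(u,q)+\sigma$, take $m=q$. Otherwise $\max\{\ell,d(u,q)\}\le\min\{R',\ell+\sigma\}$, and the midpoint $m$ satisfies $d(u,m)\le\ell+\sigma-\delta\le\ell-\sigma$. In particular, $\ell\ge\sigma$.

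Let $w'\in[w,u]$ be at distance $\sigma$ from $w$. It is a point nearest to $w$ in the convex ball $B(u,\ell-\sigma)$, and this ball contains $m$. By Lemma 2.4(1),

$$d(w',q)\le d(w',m)+d(m,q)\le d(w,m)+d(m,q)=d(w,q).$$

Now $\beta u\oplus(1-\beta)w=(1-t)w\oplus tw'$, where $t=\beta\ell/\sigma\in[\beta,1/2]$. Take $\delta'$ from (U2) for $(\{q\},R,\sigma)$. Then (2.1) gives (2.4) with $c=2\delta'$. □

## 3. Main Results

**Theorem 3.1.** *Let $X$ be a complete uniformly convex geodesic space satisfying (SO). Let $F$ satisfy (A1), (A3), (A4), and either (A2) or, more generally, (B2). Let $T_i:K\to X$, $i\in I$, be $k$-strict pseudocontractions with*

$$\mathcal F=\mathrm{EP}(F)\cap\bigcap_{i\in I}\mathrm{Fix}(T_i)\ne\emptyset.$$

*Let $\varphi$ be a gauge. Put $\theta_n=\lambda_n(1-\alpha_n)/(1-k)$ and $\tau_n=\theta_n(1-\theta_n)$, and assume that*

(i) *$k\le\alpha_n\le1$, $0\le\lambda_n\le1$ and $\inf_nr_n>0$;*

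(ii) *$0<\beta_n<1$ and $\sum_n\beta_n=\infty$;*

(iii) *$\tau_n\eta_i^{(n)}/\beta_n\to\infty$ for each $i\in I$.*

*Then, for all $u,x_0\in X$, every sequence $\{x_n\}$ satisfying (1.4) converges strongly to $q=P_{\mathcal F}u$. Such a sequence exists if $F$ is monotone or if each $F(\cdot,y)$ is upper semicontinuous.*

*Proof.* Condition (B2) holds in either case, by Lemma 2.4(3). The set $\mathcal F$ is closed and convex by Lemma 2.3 and Proposition 2.5. Condition (iii) gives $\tau_n/\beta_n\to\infty$ and $\beta_n\to0$. Put $a_n=d(x_n,q)$ and $S_ix=kx\oplus(1-k)T_ix$. Fix $R\in(0,D)$ with $u,x_0\in B(q,R)$.

*Step 1: boundedness.* The convex set $C_n=\{y\in K:F(u_n,y)\le0\}$ contains $u_n$, and it contains $q$ by (B1). The first line of (1.4) shows that $u_n$ is a point of $C_n$ nearest to $x_n$. Lemma 2.4(1) and Proposition 2.5(1) give

$$d(S_iu_n,q)\le d(u_n,q)\le a_n.\tag{3.1}$$

With $s_n=(1-\alpha_n)/(1-k)\in[0,1]$, we have $y_{n,i}=(1-s_n)u_n\oplus s_nS_iu_n$. Thus $d(y_{n,i},q)\le d(u_n,q)$ and $d(w_{n,i},q)\le a_n$. By (2.2) and (U1),

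$$d(w_n,q)\le a_n,\qquad a_{n+1}\le\beta_nR+(1-\beta_n)d(w_n,q).\tag{3.2}$$

By induction, all these points lie in $B(q,R)$. The existence assertion follows from Lemma 2.2 and Theorem 3.2 below, whose proof is independent of this one.

*Step 2: a large residual forces a decrease.* For $\zeta>0$, put

$$I_n(\zeta)=\{i\in I:\max\{d(x_n,u_n),d(u_n,S_iu_n)\}\ge\zeta\}.$$

Take $\delta$ from (U2) for $(\{q\},R,\zeta/4)$. We show that

$$g:=a_n-d(w_{n,i},q)\ge\tau_n\delta,\quad i\in I_n(\zeta).\tag{3.3}$$

Write $\lambda=\lambda_n$ and $s=s_n$, so that $\tau_n=\lambda s(1-\lambda s)$. By (U1), $g\ge\lambda(a_n-d(y_{n,i},q))$.

Suppose first that $d(x_n,u_n)\ge\zeta/4$. Applying Lemma 2.4(1) and (U2) to the midpoint of $[u_n,x_n]$ gives $d(u_n,q)\le a_n-\delta$. Hence $g\ge\lambda\delta\ge\tau_n\delta$.

Otherwise $d(x_n,u_n)<\zeta/4$ and $d(u_n,S_iu_n)\ge\zeta$. By (2.1) and (3.1), $g\ge2\lambda\min\{s,1-s\}\delta$, which proves (3.3) if $s\le1/2$. If $s>1/2$, then $d(x_n,y_{n,i})\ge\zeta/4$, so (2.1) also gives $g\ge2\lambda(1-\lambda)\delta$. Averaging the two bounds, we obtain

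$$g\ge\lambda(2-s-\lambda)\delta\ge\lambda(1-\lambda s)\delta\ge\tau_n\delta.$$

*Step 3: descent away from $q$.* Fix $\varepsilon>0$. We claim that there are $c>0$ and $n_0$ such that

$$n\ge n_0,\ a_n\ge\varepsilon\quad\Longrightarrow\quad a_{n+1}\le a_n-c\beta_n.\tag{3.4}$$

We argue along a subsequence, in the spirit of Maingé [26]. If the claim fails, there is a subsequence along which

$$a_n\ge\varepsilon,\qquad\limsup\frac{a_n-a_{n+1}}{\beta_n}\le0.\tag{3.5}$$

All limits in this step are taken along this subsequence. By (2.2), (3.2), (3.3) and (3.5), for each $\zeta>0$ and all large $n$,

$$\delta\tau_n\sum_{i\in I_n(\zeta)}\eta_i^{(n)}\le a_n-d(w_n,q)\le(R+1)\beta_n.$$

By (iii), each fixed $i$ eventually lies outside $I_n(\zeta)$, and the total weight of $I_n(\zeta)$ tends to zero. Moreover, (2.2) gives

$$d(w_n,x_n)\le2\zeta+2R\sum_{i\in I_n(\zeta)}\eta_i^{(n)}.$$

Since $\zeta$ is arbitrary and $d(u_n,S_iu_n)=(1-k)d(u_n,T_iu_n)$, it follows that

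$$d(x_n,u_n)\to0,\qquad d(w_n,x_n)\to0,\qquad d(u_n,T_iu_n)\to0\quad(i\in I).\tag{3.6}$$

Pass to a further subsequence such that $d(u,u_n)$ converges and $\{u_n\}$ $\Delta$-converges to a point $z$. By Proposition 2.5(2), $z\in\bigcap_i\mathrm{Fix}(T_i)$.

Next fix $y\in K$, take $M>\sup_nd(u_n,y)$, and put $r=\inf_nr_n$. Test the first line of (1.4) with $(1-t)u_n\oplus ty$. For small $t>0$ and large $n$, (A1) and (A4) give

$$tF(u_n,y)\ge-\frac1r\varphi\big(d(x_n,u_n)+tM\big).$$

Hence $\liminf F(u_n,y)\ge-\varphi(tM)/(rt)$. Letting $t\downarrow0$ gives $\liminf F(u_n,y)\ge0$. By (B2) and (2.3), $z\in\mathrm{EP}(F)$, so $z\in\mathcal F$.

Lemma 2.4(2), applied to balls centered at $u$, now yields

$$d(u,q)\le d(u,z)\le\lim d(u,u_n)=\lim d(u,w_n).$$

Also $d(w_n,q)\ge\varepsilon/2$ eventually, by (3.5) and (3.6). Proposition 2.6 therefore provides $c>0$ such that, for large $n$ in the subsequence,

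$$a_{n+1}\le d(w_n,q)-c\beta_n\le a_n-c\beta_n.$$

This contradicts (3.5) and proves (3.4).

*Step 4: convergence.* Increase $n_0$ so that $R\beta_n\le\varepsilon$ for $n\ge n_0$. By (3.4) and (ii), some $n_1\ge n_0$ has $a_{n_1}<\varepsilon$. For $n\ge n_1$, (3.2) gives $a_{n+1}\le2\varepsilon$ when $a_n<\varepsilon$, while (3.4) gives $a_{n+1}\le a_n$ otherwise. Thus $a_n\le2\varepsilon$ for all $n\ge n_1$. Since $\varepsilon$ is arbitrary, $x_n\to q$. □

We now solve the regularized subproblem. Adding the regularizing term can destroy pseudomonotonicity, so Lemma 2.3 cannot be applied directly. Instead, we solve the unregularized problem on balls and vary the radius. Condition (SO) is not needed.

**Theorem 3.2.** *Let $X$ be a complete uniformly convex geodesic space and let $\varphi$ be a gauge. Let $F$ satisfy (A1) and (A4), with $\mathrm{EP}(F)\ne\emptyset$. Assume that either*

(a) *$F$ satisfies (A2) and (A3), or*

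(b) *$F$ is pseudomonotone and each $F(\cdot,y)$ is upper semicontinuous in the metric of $X$.*

*Then, for every $x\in X$ and $r>0$, there is $z\in K$ such that*

$$G(z,y):=F(z,y)+\frac{\varphi(d(x,y))-\varphi(d(x,z))}{r}\ge0,\quad\forall y\in K.\tag{3.7}$$

*Proof.* Put $E=\mathrm{EP}(F)$ and $K_\rho=K\cap B(x,\rho)$. Each $G(z,\cdot)$ is convex and lower semicontinuous. We use the fact that a local minimizer of a convex function on $K$ is a global minimizer.

(a) Choose $p\in E$ and $\rho\in(d(x,p),D)$. The bifunction $G$ satisfies (A1)–(A4), so Lemma 2.3 gives $z\in K_\rho$ with $G(z,\cdot)\ge0$ on $K_\rho$. Since $F(z,p)\le0$, we get $d(x,z)\le d(x,p)<\rho$. Hence $z$ is a local minimizer of $G(z,\cdot)$ on $K$, and (3.7) follows.

(b) Here (A3) holds, so $E$ is closed and convex. Put $\rho_0=d(x,K)$ and $\rho_1=d(x,E)$. For $\rho\in[\rho_0,\rho_1]$, let $E_\rho$ be the solution set of the equilibrium problem for $F$ on $K_\rho$. It is nonempty and convex by Lemma 2.3. We have

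$$z\in E_\rho,\quad m\in K,\quad d(x,m)<\rho,\quad F(z,m)\le0\quad\Longrightarrow\quad z\in E,\tag{3.8}$$

because such an $m$ is a local minimizer of $F(z,\cdot)$ with value zero.

Taking $m=z$ in (3.8) and using $\rho\le\rho_1$, we see that $E_\rho$ lies on the sphere of radius $\rho$ about $x$. By convexity and (U2), it consists of a single point $z_\rho$. In particular, $z_{\rho_1}=P_Ex\in E$.

The path $\rho\mapsto z_\rho$ is continuous. To see this, let $\rho<\rho'$ and let $m$ be the midpoint of $[z_\rho,z_{\rho'}]$. From $F(z_{\rho'},z_\rho)\ge0$ we get $F(z_\rho,z_{\rho'})\le0$, and hence $F(z_\rho,m)\le0$. Since $z_\rho\notin E$, (3.8) gives $d(x,m)\ge\rho$. Therefore $d(z_\rho,z_{\rho'})\ge\varepsilon$ forces $\rho'-\rho\ge\delta$, where $\delta$ comes from (U2) for $(\{x\},\rho_1,\varepsilon)$.

Consider the following subsets of $[\rho_0,\rho_1]$:

$$\begin{aligned}
V^+&=\{\rho:G(z_\rho,y)<0\text{ for some }y\in K\text{ with }d(x,y)>\rho\},\\
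V^-&=\{\rho:G(z_\rho,y)<0\text{ for some }y\in K\text{ with }d(x,y)<\rho\}.
\end{aligned}$$

Both are relatively open, since $\rho\mapsto G(z_\rho,y)$ is upper semicontinuous. Note that

$$G(z_\rho,y)=F(z_\rho,y)\ge0\quad\text{if }y\in K\text{ and }d(x,y)=\rho.\tag{3.9}$$

If $\rho$ belonged to both sets, the convex function $G(z_\rho,\cdot)$ would be negative on a segment crossing this sphere. This contradicts (3.9), so the sets are disjoint.

Finally, $\rho_0\notin V^-$ by the definition of $\rho_0$, and $\rho_1\notin V^+$ because $z_{\rho_1}\in E$. By connectedness, some $\rho$ belongs to neither set. Together with (3.9), this proves (3.7) for $z=z_\rho$. □

For example, let $A$ be a continuous operator on a Hilbert space which has a zero and is pseudomonotone, in the sense that $F(x,y)=\langle Ax,y-x\rangle$ satisfies (B1). Theorem 3.2 shows that $z\mapsto z+rAz$ is onto for every $r>0$.

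Next we show that (SO) cannot be weakened.

**Theorem 3.3.** *Let $X$ be a complete uniformly convex geodesic space. Fix $k$, $I$, a gauge, and parameters satisfying (i)–(iii). The following statements are equivalent.*

(a) *$X$ satisfies (SO).*

(b) *For every $K$, every $F$ satisfying (A1)–(A4), all $k$-strict pseudocontractions $T_i:K\to X$ with $\mathcal F\ne\emptyset$, and all $u,x_0\in K$, every sequence satisfying (1.4) converges to $P_{\mathcal F}u$.*

(c) *Whenever $K$ is a segment, $F=0$, $u=x_0\in K$, and all $T_i$ equal one strict contraction $T:K\to X$ with a fixed point $q$, we have $\inf_nd(x_n,q)=0$.*

*Proof.* Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

Suppose that (SO) fails. Then there are points $x,z,q$ and $v\in[z,x]$ such that, for $K=[z,q]$,

$$P_Kx=z,\qquad d(v,q)<d(z,q).$$

By the triangle inequality, $P_Kw=z$ for every $w\in[z,x]$. In particular, $q\notin[z,v]$. Define

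$$T((1-t)z\oplus tq)=(1-t)v\oplus tq,\quad t\in[0,1].$$

This is a contraction with constant $d(v,q)/d(z,q)<1$, and $Tq=q$.

Take $u=x_0=z$. If $x_n\in[z,v]$, then $u_n=P_Kx_n=z$ and $Tu_n=v$. All the points $w_{n,i}$ coincide and lie in $[z,v]$, and (2.2) forces $w_n$ to equal them. Thus $x_{n+1}\in[z,v]$. The sequence stays in a compact segment that omits $q$, so (c) fails. □

**Corollary 3.4.** *In a uniformly convex real Banach space of dimension at least three, statement (b) of Theorem 3.3 holds if and only if the space is a Hilbert space.*

*Proof.* Assume (SO), and let $\|x\|\le\|x+ty\|$ for all real $t$. Apply (SO) at $z=0$ to $\pm x$ and $y$. By convexity, $\|y\|\le\|y+tx\|$ for all real $t$. Thus Birkhoff orthogonality is symmetric, which in dimension at least three characterizes inner product spaces [27]. Conversely, Hilbert spaces satisfy (SO). □

One might hope to reach $L_p$ by using a different resolvent or a different iteration. The next theorem limits this possibility already for $F=0$ and a single contraction. For $1<p<\infty$, put

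$$C_p=\sup\frac{\|\xi-\mathbb E\xi\|_p}{\|\xi\|_p},$$

where $\xi$ ranges over nonzero real random variables with finitely many values. This constant was studied by Franchetti [28]. Clearly $C_2=1$. For $p\ne2$ we have $C_p>1$. Indeed, if $\xi$ takes the values $2$ and $-1$ with probabilities $1/3$ and $2/3$, then $\mathbb E\xi=0$, but $c\mapsto\mathbb E|\xi-c|^p$ has nonzero derivative at $0$.

A *method* on $K$ is a deterministic rule that chooses $x_0\in K$, and then chooses each $x_{n+1}\in K$ as an arbitrary function of $Tx_0,\dots,Tx_n$. It may use complete knowledge of $K$.

**Theorem 3.5.** *Let $1<p<\infty$ and $0<L<1$.*

(a) *Suppose that $LC_p<1$. On every nonempty closed convex subset $K$ of a real $L_p$ space, there is a method such that $\|x_n-q\|\le(LC_p)^n\|x_0-q\|$ for every $L$-Lipschitz $T:K\to L_p$ with a fixed point $q$.*

(b) *Suppose that $LC_p>1$. There is $a>0$ such that, for all large $m$, the space $\ell_p^m$ contains a hyperplane $K$ through the origin with the following property. For every method on $K$, some $L$-Lipschitz $T:K\to\ell_p^m$ has a fixed point $q$ with $\|q\|\le2$ and $\|x_n-q\|\ge1/2$ for all $n\le e^{am}$.*

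(c) *Suppose that $LC_p>1$. Let $X=L_p([0,1]^\Gamma)$ with $\Gamma$ uncountable, and let $K=\{x:\int x=0\}$. For every method on $K$, some $L$-Lipschitz $T:K\to X$ has a fixed point $q$ with $\|q\|=1$ and $\|x_n-q\|\ge1$ for all $n$.*

*Proof.* (a) Fix $x\in L_p$. For $v\in K$, the set

$$M(v)=\{y\in K:\|y-v\|\le C_p\|x-v\|\}$$

is weakly compact. Let $y=\sum_j\eta_jv_j$ be a finite convex combination of points of $K$. Applying the definition of $C_p$ pointwise and integrating gives

$$\sum_j\eta_j\|v_j-y\|^p\le C_p^p\sum_j\eta_j\|v_j-x\|^p.$$

So $y\in M(v_j)$ for some $j$ with $\eta_j>0$. By the KKM lemma and weak compactness, we can choose $Qx\in\bigcap_{v\in K}M(v)$. The method $x_{n+1}=QTx_n$ satisfies $\|x_{n+1}-q\|\le C_pL\|x_n-q\|$.

For (b) and (c), the assumption $LC_p>1$ provides a finitely valued $\xi$ and $c\in\mathbb R$ with

$$\mathbb E\xi=0,\qquad\|\xi\|_p=1,\qquad\|\xi-c\|_p<L.$$

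Choose $s\in[1/2,1)$ and $\varepsilon>0$ such that $\|\xi-c\|_p+2\varepsilon\le Ls$ and $s+\varepsilon<1$.

In $L_p$ of a probability space, let $K$ be the hyperplane of functions with mean zero. For $q\in K$ with $\|q-c\mathbf1\|\le Ls$, define

$$T_qx=c\mathbf1+\max\Big\{0,1-\frac{\|x-q\|}{s}\Big\}(q-c\mathbf1).\tag{3.10}$$

This mapping is $L$-Lipschitz, fixes $q$, and equals $c\mathbf1$ when $\|x-q\|\ge s$. Let $\{x_n\}$ be the sequence that the method produces when every answer is $c\mathbf1$. For $T_q$, it produces the same points as long as they stay at distance at least $s$ from $q$. It remains to choose $q$.

(c) Realize $\xi$ on $[0,1]$. Each $x_n$ depends on only countably many coordinates, so some $j\in\Gamma$ is used by none of them. Put $q(\omega)=\xi(\omega_j)$. Conditional expectation given $\omega_j$ sends $x_n-q$ to $-q$. Hence $\|x_n-q\|\ge\|q\|=1$ for all $n$.

(b) Identify $\ell_p^m$ isometrically with $L_p$ of the uniform measure on $m$ points. Let $\Xi=(\xi_1,\dots,\xi_m)$ consist of independent copies of $\xi$, with average $\bar\xi$, and put $q=\Xi-\bar\xi\mathbf1\in K$. By the law of large numbers, with probability tending to one,

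$$|\bar\xi|\le\varepsilon,\qquad\|q-c\mathbf1\|\le Ls,\qquad\|q\|\le2.\tag{3.11}$$

Define $b>0$ by $1-2b=(s+\varepsilon)^p$. Since $\xi$ is bounded, there is $M>0$ such that $|t-\xi|^p\ge(1-b)\mathbb E|t-\xi|^p$ whenever $|t|>M$.

Fix $x=(t_1,\dots,t_m)\in K$ and put $Z_j=|t_j-\xi_j|^p$. Convexity and $\sum_jt_j=0$ give $\sum_j\mathbb EZ_j\ge m$. For $|t_j|\le M$, the independent variables $Z_j$ lie in $[0,W]$, where $W=(M+\max|\xi|)^p$. With $a=b^2/W^2$, Hoeffding's inequality [29] gives

$$\mathbb P\Big(\sum_{|t_j|\le M}(Z_j-\mathbb EZ_j)\le-bm\Big)\le e^{-2am}.$$

Outside this event, $\sum_jZ_j\ge(1-2b)m$, that is, $\|x-\Xi\|\ge s+\varepsilon$.

A union bound shows that, for large $m$, some outcome satisfies both (3.11) and $\|x_n-\Xi\|\ge s+\varepsilon$ for all $n\le e^{am}$. For this outcome, $\|x_n-q\|\ge s$ for all these $n$. □

The borderline case $LC_p=1$ is not decided here.

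*Remark 3.6.* Under the hypotheses of [2], $\theta_n$ eventually lies in a compact subinterval of $(0,1)$. Theorem 3.1, applied from a sufficiently large index, therefore gives the conclusion of [2, Theorem 3.1] whenever $\beta_n=o(\eta_i^{(n)})$ for each $i$. It needs neither convergence of $\alpha_n$ nor slow variation of the weights.

The condition $\beta_n=o(\eta_i^{(n)})$ cannot be omitted, or even replaced by $\beta_n=O(\eta_i^{(n)})$. Take $K=\mathbb R$, $F=0$, $T_1x=x$, $T_2x=0$, $u=x_0=1$, and

$$\alpha_n=\gamma_n=\tfrac12,\qquad\eta_2^{(n)}=1-\eta_1^{(n)}=\beta_n=\tfrac1{n+3}.$$

All printed hypotheses of [2] hold, and $\mathcal F=\{0\}$. But (1.3) reads $x_{n+1}=\beta_n+(1-\beta_n-c_n\beta_n)x_n$ with $0\le c_n\le1$, so $x_n\ge1/2$ for all $n$.

*Remark 3.7.* The proof of Theorem 3.1 uses the mappings only through the conclusions of Proposition 2.5. In a Hadamard space it therefore also covers mappings that have property (2) of that proposition and satisfy

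$$d(Tx,p)^2\le d(x,p)^2+k\,d(x,Tx)^2,\quad x\in K,\ p\in\mathrm{Fix}(T).$$

Indeed, the CAT(0) inequality gives $d(Sx,p)\le d(x,p)$, which makes $\mathrm{Fix}(T)$ closed and convex.
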